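\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\hf}{\tfrac12}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{False lock in binary input reconstruction:\\ the One State Algorithm near the integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The One State Algorithm decodes online the binary input of a scalar linear system. Its long-time mean square error has been studied separately for a stable pole $q\in(0,1)$ and for the integrator $q=1$. We study the limit $q\uparrow1$ at fixed signal-to-noise ratio (SNR), for independent fair bits and white Gaussian noise. At every SNR, the normalized stationary state error concentrates on finitely many translates of the integer lattice. For $\SNR\ge9$ it concentrates on the integers, and the performance of the correctly initialized integrator is recovered. For $2\le\SNR\le3$ it concentrates on the half-integers, and the limiting mean square error is strictly larger. As the SNR tends to zero the two behaviors alternate infinitely often, with an asymptotic period determined by the first complex zero of the error function. We deduce that, for all $q<1$ close enough to one, there are low SNR values at which more noise gives fewer decoding errors.
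\end{abstract}

\section{Introduction}

Let a sequence of bits $u_k\in\{0,1\}$ drive the scalar system
\begin{equation}\label{sys}
\left\{\begin{array}{l}x_k=qx_{k-1}+wu_{k-1}\\ y_k=cx_k+n_k\end{array}\right.\qquad k=1,2,\dots
\end{equation}
where $0<q\le1$, $cw\neq0$, and $n_k$ is a noise. The One State Algorithm (OSA) of Fagnani and Fosson \cite{FF} estimates $u_{k-1}$ as soon as $y_k$ arrives, and stores a single real number. For the integrator $q=1$, its long-time Mean Square Error (MSE) was computed in \cite{FF} from a countable Markov chain. For $q<1$, Fosson \cite{F} proved that the long-time MSE exists, and observed in simulations that it improves as the system becomes more stable.

Sampling $x'=ax+bu$ with period $\tau$ gives $q=e^{a\tau}$, so an integrator with a small leak has $q$ just below one. It is then natural to ask whether the two analyses match: at fixed Signal-To-Noise Ratio (SNR), does the performance for $q\uparrow1$ tend to the performance for $q=1$?

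One would expect so. When $q=1$ and the initial state is known, the state error is always an integer multiple of $w$, and a leak only pulls the error towards zero. In fact the answer depends on the SNR. For independent fair bits and white Gaussian noise, with the error measured in units of $w$, we prove the following.
\begin{itemize}
\item At every SNR, the stationary state error concentrates on finitely many translates of $\Z$ as $q\uparrow1$ (Theorem \ref{T1}).
\item For $\SNR\ge9$ the translate is $\Z$ itself (\emph{true lock}), and the MSE is continuous at $q=1$. For $2\le\SNR\le3$ it is $\Z+\hf$ (\emph{false lock}), and the limiting MSE is strictly larger than that of the correctly initialized integrator (Theorem \ref{T2}).
\item As $\SNR\to0$, true and false lock alternate infinitely often. Across each of these low SNR transitions the limiting MSE drops while the noise grows. Hence the MSE is not monotone in the SNR when $q$ is close to one (Theorem \ref{T3}).
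\end{itemize}

The mechanism is as follows. Wrong decisions change the error by $\pm1$, so its fractional part is moved only by the leak, which acts against the \emph{mean} error. A small positive offset makes negative jumps more likely. This can outweigh the offset and make the mean error negative, and the leak then increases the offset.

Sections \ref{s_prob} and \ref{s_alg} recall the model and the algorithm from \cite{FF,F} and discuss related work. Section \ref{s_num} gives some numerical values. The theorems are stated and proved in Section \ref{s_an}, and Section \ref{s_con} lists what remains open.

\subsection{Notation}
We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and set $\phi_0=\phi(0)$, $Q=1-\Phi$, $r=Q/\Phi$. The functions $\erf$ and $\erfc=1-\erf$ are also used at complex arguments. Weak convergence is denoted by $\Rightarrow$. The letters $C,c_1,c_2,\dots$ denote positive constants, and $C$ may change from line to line.

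\section{Problem Statement}\label{s_prob}

Random quantities are written in capital letters. We keep the hypotheses of \cite{F}.

\emph{Assumption 1:} the noise samples $N_k$ are independent centered Gaussian variables with a common positive variance.

\emph{Assumption 2:} the inputs $U_k$ are independent, uniform on $\{0,1\}$, and independent of the noise.

The SNR is $c^2w^2/\mathrm{Var}(N_k)$. Dividing the state by $w$ and the output by $cw$, we assume from now on that
\[
c=w=1,\qquad \mathrm{Var}(N_k)=\sigma^2,\qquad s:=1/\sigma=\sqrt{\SNR}.
\]
We put $F(t)=\Phi(st)$ and $\rho(t)=F(-t)/F(t)=r(st)$.

\section{Binary Input Reconstruction}\label{s_alg}

Starting from a guess $\widehat X_0$, the OSA computes
\[
\widehat U_{k-1}=\mathbf 1\{Y_k>q\widehat X_{k-1}+\hf\},\qquad \widehat X_k=q\widehat X_{k-1}+\widehat U_{k-1}.
\]
Its long-time performance is the bit error rate
\[
\MSE(q,\sigma)=\lim_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E(\widehat U_k-U_k)^2 .
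\]
For $q<1$ this limit does not depend on $\widehat X_0$ (see Section \ref{s_an}). For $q=1$ we define it with the correct initialization $\widehat X_0=X_0$. We write $\MSE(1^-,\sigma)$ for its limit as $q\uparrow1$, when this exists.

\subsection{Similar algorithms and results}
The OSA is a decision feedback detector \cite{Aus} for a channel with exponential impulse response. Error probabilities of quantized feedback with exponential tails were studied by Zador \cite{Zad}, and error recovery by Kennedy, Anderson and Bitmead \cite{KA,KAB}. The OSA is applied to fault tolerant control in \cite{F2}. It is known that noise can improve some suboptimal detectors \cite{Kay}. To our knowledge, the selection of a lattice as $q\uparrow1$ has not been considered before.

The fractional part of the error is a stochastic approximation with constant step $1-q$. In Theorem \ref{T1} we use two ideas from that field: correction by a Poisson equation \cite{BMP}, and the principle that noise rules out unstable equilibria \cite{Pem,FP}. We give a direct proof suited to our process. The main work is to find out which equilibria are stable. For this we use Poisson summation, N\"orlund's solution of difference equations \cite{Nor}, and the saddle point method.

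\section{Numerical Values}\label{s_num}

The table shows the size of the effect. Its entries come from Theorem \ref{T2} and formulas \eqref{alpha} and \eqref{ee} below.
\begin{center}
\begin{tabular}{c|c|c|c}
$\SNR$&$\MSE(1,\sigma)$&$\MSE(1^-,\sigma)$&stationary $\mathrm P(\widehat X_k=X_k)$ at $q=1$\\\hline
$2$&$0.2986$&$0.3029$&$0.61$\\
$9/4$&$0.2890$&$0.2957$&$0.63$\\
$3$&$0.2624$&$0.2795$&$0.68$
\end{tabular}
\end{center}
For the integrator, the state estimate is thus exact most of the time. At the same SNR values, the stationary probability that $|\widehat X_k-X_k|<0.49$ tends to zero as $q\uparrow1$.

\section{Analysis of the Algorithm}\label{s_an}

Let $P$ be the kernel on $\R$ that moves from $z$ to $z\pm1$ with probability
\[
p_\pm(z)=\hf F(\mp z-\hf)
\]
and otherwise stays at $z$. Put $g=p_++p_-$, and note that $g<\hf$. The state error $D_k=\widehat X_k-X_k$ is a Markov process. Given $D_k$, the law of $D_{k+1}$ is $P(qD_k,\cdot)$, and the $k$-th bit is wrong with probability $g(qD_k)$.

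For $q<1$ we use the following case of a theorem of Barnsley, Demko, Elton and Geronimo \cite{BDEG}. \emph{If finitely many strict contractions of a compact interval are iterated with Lipschitz place-dependent probabilities bounded away from zero, then there is a unique stationary law, and the law of the process converges weakly to it from every initial state.} This applies to $(D_k)$ on $[-R,R]$ for every $R\ge1/(1-q)$. We call the stationary law $\mu_q$. It is symmetric by uniqueness, and
\begin{equation}\label{mse}
\MSE(q,\sigma)=\int g(qz)\,\mu_q(\mathrm dz).
\end{equation}

For $q=1$, the process is an irreducible birth-and-death chain on each set $\theta+\Z$. By detailed balance it has a stationary law $\pi_\theta$, given by
\begin{equation}\label{alpha}
\frac{\pi_\theta(\theta\pm n)}{\pi_\theta(\theta)}=\alpha_n(\pm\theta),\qquad \alpha_n(\theta):=\prod_{j=1}^n\rho(j-\hf+\theta),\qquad n\ge0.
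\end{equation}
Equivalently, $\pi_\theta$ is proportional on $\theta+\Z$ to any positive solution of
\begin{equation}\label{db}
W(z+\hf)=\rho(z)W(z-\hf).
\end{equation}
Define the smooth $1$-periodic functions
\[
m(\theta)=\int z\,\pi_\theta(\mathrm dz),\qquad e(\theta)=\int g\dd\pi_\theta .
\]
The function $m$ is odd, so $m(0)=m(\hf)=0$. We have $\MSE(1,\sigma)=e(0)$, and detailed balance gives
\begin{equation}\label{ee}
e(0)=\frac{2\sum_{n\ge1}\alpha_n(0)F(n-\hf)}{1+2\sum_{n\ge1}\alpha_n(0)},\qquad
e(\hf)=\frac{\frac14+\sum_{n\ge1}\alpha_n(\hf)F(n)}{1+\sum_{n\ge1}\alpha_n(\hf)}.
\end{equation}

We say that there is \emph{true lock} at $\sigma$ if $\mu_q\Rightarrow\pi_0$ as $q\uparrow1$, and \emph{false lock} if $\mu_q\Rightarrow\pi_{1/2}$. By \eqref{mse}, $\MSE(1^-,\sigma)$ equals $e(0)$ in the first case and $e(\hf)$ in the second.

\subsection{General case}

\begin{theorem}\label{T1}
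Fix $\sigma>0$.
\begin{enumerate}
\item[(a)] The function $m$ has finitely many zeros modulo $1$. The family $(\mu_q)$ is tight, and each of its weak limit points as $q\uparrow1$ is a convex combination of laws $\pi_\theta$ with $m(\theta)=0$ and $m'(\theta)\ge0$.
\item[(b)] If $m(\theta)/\sin2\pi\theta$ has a positive infimum on $(0,\hf)$, there is true lock. If it has a negative supremum, there is false lock.
\end{enumerate}
\end{theorem}

\subsubsection{Auxiliary estimates}
For $\zeta=x+iy\ne0$ with $x\ge0$,
\begin{equation}\label{erfc}
\erfc\zeta=\frac{e^{-\zeta^2}}{\sqrt\pi\,\zeta}(1+\eta),\qquad |\eta|\le\frac1{|\zeta|}\min\Big\{\frac{\sqrt\pi}2,\frac1{2x}\Big\}.
\end{equation}
Indeed, integration by parts gives $\eta=-\zeta e^{\zeta^2}\int e^{-t^2}t^{-2}\dd t$ along the ray $\zeta+[0,\infty)$. Therefore $|\eta|\le|\zeta|^{-1}\int_0^\infty e^{-2xv-v^2}\dd v$.

From now on we set
\[
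W(z)=\prod_{j\ge0}F(j+\hf+z)F(j+\hf-z),\qquad M(z)=\sum_{n\in\Z}(z+n)W(z+n).
\]
The function $W$ is entire, even, positive on $\R$, and solves \eqref{db}. Hence $M/m$ extends to a smooth positive periodic function on $\R$.

\begin{lemma}\label{LW}
Let $A=e^{y^2/2\sigma^2}$ and $\Pi=\prod_{k\ge0}(1+AF(-k/2))$. Then $|W(x+iy)|\le\Pi$ for all $x$, and $|W(x+iy)|\le\Pi AF(\hf-|x|)$ for $|x|\ge\hf$.
\end{lemma}
\begin{proof}
Integrating $F'$ horizontally gives $|F(t\pm iy)|\le AF(t)$ for real $t$. Since $F(z)=1-F(-z)$, we also get $|F(t\pm iy)|\le1+AF(-|t|)$. Over the factors of $W$, the number $|t|$ runs through $|x+\hf+n|$, $n\in\Z$. In increasing order, these values are at least $0,\frac12,1,\frac32,\dots$. This proves the first bound. For the second, use $AF(t)$ for the factor with $t=\hf-|x|$.
\end{proof}

\begin{lemma}\label{LP}
There is a locally Lipschitz function $u$ on $\R$ such that $u(z)-Pu(z)=z-m(z)$ for all $z$, and $|u(z)|+|u'(z)|\le C(1+|z|)^2$ almost everywhere.
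\end{lemma}
\begin{proof}
Put
\[
d(z)=\sum_{j\ge1}\frac{W(z+j)\,(z+j-m(z))}{W(z+1)\,p_-(z+1)}=-\sum_{j\le0}\frac{W(z+j)\,(z+j-m(z))}{W(z)\,p_+(z)}.
\]
The two sums agree by \eqref{db} and the definition of $m$. Use the first for $z\ge0$ and the second for $z\le0$. The factor $p_\pm$ is then bounded below. Each ratio of values of $W$ is a product of at least $|j|-1$ factors $\rho(t)$ with $t\ge\hf$, where $\rho\le\rho(\hf)<1$ and $\rho'$ is bounded. Hence $|d|+|d'|\le C(1+|z|)$.

Let $u(z)=zd(0)$ on $[0,1]$, and extend $u$ by $u(z+1)-u(z)=d(z)$. The growth bounds follow, and $u(z)-Pu(z)=p_-(z)d(z-1)-p_+(z)d(z)=z-m(z)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{T1}}

\emph{Step 1: finitely many zeros.} By Lemma \ref{LW}, $M$ is entire, so it suffices to show that $M\not\equiv0$. Let $J$ be a large integer and $t_j=j-\hf+iJ$. By \eqref{erfc}, $|F(-t_j)|\ge e^{c_1J}$ for $1\le j\le J$, and $|F(-t_j)|\le e^{-c_1J}$ for $j>J$. Thus $W(iJ)\ne0$, and $\rho(t_j)$ is $-1+O(e^{-c_1J})$ in the first range and $O(e^{-c_1J})$ in the second. By \eqref{db} and conjugation symmetry,
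\[
\frac{M(iJ)}{W(iJ)}=\sum_{|n|\le J}(-1)^n(iJ+n)+o(1)=(-1)^JiJ+o(1)\neq0 .
\]

\emph{Step 2: limit points.} Let $V(z)=e^{|z|}$. As $|z|\to\infty$, $PV/V\to(1+e^{-1})/2$, so $PV\le\frac34V+C$. Since $V(qz)\le V(z)$, we get $\int V\dd\mu_q\le4C$ for all $q$. Hence $(\mu_q)$ is tight and each of its moments is bounded.

Let $\mu_q\Rightarrow\mu$ along a sequence with $\varepsilon:=1-q\to0$. Passing to the limit in the stationarity equation gives $\mu P=\mu$. Since $P$ preserves each set $\theta+\Z$ and has a unique stationary law on it, $\mu=\int\pi_\theta\,\nu(\mathrm d\theta)$ for a probability measure $\nu$ on $\R/\Z$.

Let $D,D'$ be consecutive states of the stationary process. Then $D'\equiv D-\varepsilon D$ modulo $1$. For every smooth periodic $f$,
\[
0=\varepsilon^{-1}\E[f(D)-f(D-\varepsilon D)]\longrightarrow\int zf'(z)\,\mu(\mathrm dz)=\int f'm\dd\nu .
\]
Moreover $\int m\dd\nu=\int z\,\mu(\mathrm dz)=0$ by symmetry. All Fourier coefficients of the measure $m\nu$ therefore vanish, and $\nu$ is carried by the zeros of $m$.

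\emph{Step 3: unstable zeros have no mass.} Suppose that $m(\theta_0)=0$ and $m'(\theta_0)<0$. Choose $\gamma>0$ and $\delta\in(0,\frac18)$ such that $-t\,m(\theta_0+t)\ge\gamma t^2$ for $|t|\le2\delta$. Let $T$ and $T'$ be the representatives in $[-\hf,\hf)$ of $D-\theta_0-\varepsilon u(D)$ and $D'-\theta_0-\varepsilon u(D')$. They have the same law, and
\[
T'\equiv T-\varepsilon\Delta,\qquad \Delta:=D+u(D')-u(D).
\]
By Lemma \ref{LP}, each moment of $\Delta$ is bounded, and
\begin{equation}\label{drift}
\begin{split}
\E[\Delta\mid D]&=m(qD)+\varepsilon D+u(qD)-u(D)\\&=m(\theta_0+T)+O\big(\varepsilon(1+|D|)^3\big).
\end{split}
\end{equation}

Fix $L>0$. Take a smooth periodic function $f_0$, positive outside $\Z$ and equal to $t^2$ for $|t|\le\frac14$, and let $f=\log(f_0+L\varepsilon)$. Then $\|f^{(j)}\|_\infty=O(\varepsilon^{-j/2})$ for $j=1,2,3$. Taylor's formula and \eqref{drift} turn $\E f(T')=\E f(T)$ into
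\[
\E\Big[-f'(T)\,m(\theta_0+T)+\frac\varepsilon2f''(T)\Delta^2\Big]=O(\sqrt\varepsilon).
\]
The event $|T|>\delta$ contributes $o(1)$, because $f'$ and $f''$ are uniformly bounded there and $\E|m(\theta_0+T)|\to\int|m|\dd\nu=0$. For $|T|\le\delta$, put $\xi=T^2/(T^2+L\varepsilon)\in[0,1]$. Then
\[
-f'(T)\,m(\theta_0+T)\ge2\gamma\xi,\qquad \frac\varepsilon2f''(T)=\frac{(1-\xi)(1-2\xi)}L\ge\frac{1-3\xi}L .
\]
Consequently
\[
\E[\Delta^2;|T|\le\delta]\le\E(3\Delta^2-2\gamma L)_++o(1)\le C/L+o(1),
\]
with $C$ independent of $L$.

On the other hand, given $D$, with probability at least $\hf$ we have $D'=qD$, and then $\Delta=D+O(\varepsilon(1+|D|)^3)$. Hence
\[
\liminf\E[\Delta^2;|T|\le\delta]\ge\hf\nu(\{\theta_0\})\int z^2\,\pi_{\theta_0}(\mathrm dz).
\]
Letting $L\to\infty$ gives $\nu(\{\theta_0\})=0$, which proves (a).

Under either hypothesis of (b), the only zeros of $m$ are $0$ and $\hf$. In the first case $m'(\hf)<0$, and in the second $m'(0)<0$. So (a) leaves a single limit point. \qed

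\subsection{High and moderate SNR}

\begin{theorem}\label{T2}
\leavevmode
\begin{enumerate}
\item[(a)] If $\SNR\ge9$, there is true lock, and $\MSE(1^-,\sigma)=\MSE(1,\sigma)$.
\item[(b)] If $2\le\SNR\le3$, there is false lock, and $\MSE(1^-,\sigma)>\MSE(1,\sigma)$.
\end{enumerate}
\end{theorem}

In case (b), every stable system close enough to the integrator is decoded worse than the integrator. The advantage of stability observed in \cite{F} therefore does not extend to $q=1$.

\subsubsection{Proof of Theorem \ref{T2}(a)}
With $\ell=\phi/\Phi$, the derivatives of $r$ at $v$ are
\begin{equation}\label{rder}
r'=-\phi/\Phi^2,\qquad r''=|r'|(v+2\ell),\qquad r'''=-|r'|(v^2-1+6v\ell+6\ell^2).
\end{equation}
On $[1,\infty)$, the function $|r'|$ is convex, and $vr(v)$ and $v|r'(v)|$ decrease. Pairing the points $n+\hf-t$ and $-(n+\hf+t)$ in $M$, we obtain
\begin{equation}\label{pairs}
\begin{gathered}
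\frac{F(t)\,M(\hf-t)}{W(\hf-t)}=\sum_{n\ge0}\big(R_n(-t)-R_n(t)\big),\\ R_n(t):=(n+\hf+t)F(-t)\,\alpha_n(\hf+t).
\end{gathered}
\end{equation}

Let $s\ge3$. For $0<t\le0.35$, concavity and $F(0.35)\ge\Phi(1.05)>0.853$ give $F(t)-\hf\ge1.008\,t$. Since $\alpha_n$ decreases,
\[
R_n(-t)-R_n(t)\ge\alpha_n(\hf+t)\big[(2n+1)(F(t)-\hf)-t\big]>0 .
\]
The term $n=0$ shows that the sum in \eqref{pairs} is at least $0.008\,t$.

For $0<\theta\le0.15$, \eqref{alpha} gives
\[
m(\theta)/\pi_\theta(\theta)\ge\theta-\sum_{n\ge1}n\big(\alpha_n(-\theta)-\alpha_n(\theta)\big).
\]
For $t\ge0.35$ we have $\rho(t)\le r(3t)$ and $|\rho'(t)|\le3|r'(3t)|$. The mean of a convex function over a centered interval grows with the interval, so
\[
\alpha_1(-\theta)-\alpha_1(\theta)\le\frac{r(1.05)-r(1.95)}{0.15}\,\theta<0.973\,\theta .
\]
Both $\rho$ and $|\rho'|$ are below $1$ on $[0.35,\infty)$ and below $4\cdot10^{-4}$ on $[1.35,\infty)$. The terms $n\ge2$ thus add up to at most $2\theta\sum_{n\ge2}n^2(4\cdot10^{-4})^{n-1}<0.004\,\theta$. Hence $m(\theta)\ge0.02\,\theta\,\pi_\theta(\theta)$.

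The two ranges cover $(0,\hf)$, and Theorem \ref{T1}(b) applies. \qed

\subsubsection{Proof of Theorem \ref{T2}(b)}
Let $\sqrt2\le s\le\sqrt3$. By Poisson summation,
\[
M(\theta)=2\sum_{k\ge1}b_k\sin2\pi k\theta,\qquad b_k=\im\int_\R zW(z)e^{2\pi ikz}\dd z .
\]
Both $M(\theta)/\sin2\pi\theta$ and its limit $-M'(\hf)/2\pi$ at $\theta=\hf$ differ from $2b_1$ by at most $2\sum_{k\ge2}k|b_k|$. False lock will therefore follow from
\begin{equation}\label{goal}
8\pi\sum_{k\ge2}k|b_k|<0.0027\qquad\text{and}\qquad M'(\hf)>0.0033 .
\end{equation}

\emph{The higher harmonics.} Move the integral defining $b_k$ to the line $\im z=y=2.5\sigma$. In Lemma \ref{LW} we then have $A<23$ and $\Pi\le\prod_{k\ge0}(1+23Q(0.7k))<353$. For $0\le x\le\hf+2\sigma<1.915$ we have $|x+iy|<2.61$. Beyond this point, put $x=\hf+\sigma(2+v)$ and use $\sigma<0.71$ and $Q(2+v)\le Q(2)e^{-2v}$. The integral of $|zW(z)|$ over the line is at most
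\[
2\cdot353\Big(1.915\cdot2.61+23\cdot0.71\,Q(2)\int_0^\infty(2.61+0.71v)e^{-2v}\dd v\Big)<4000 .
\]
So $|b_k|\le4000\,e^{-5\pi k/\sqrt3}\le4000\,(1.152\cdot10^{-4})^k$, which gives the first half of \eqref{goal}.

\emph{The slope.} By \eqref{pairs}, $M'(\hf)=2W(\hf)\sum_{n\ge0}2R_n'(0)$. Here $2W(\hf)=\prod_{j\ge1}\Phi(js)^2>0.84$ and
\[
2R_n'(0)=\Big[1-(2n+1)\phi_0s-(n+\hf)s\sum_{j=1}^n\frac{|r'(js)|}{r(js)}\Big]\prod_{j=1}^nr(js).
\]
For $n\ge2$, discard the $1$ in the bracket. What remains decreases in absolute value for $s\ge1$. At $s=1.4$ its size is below $0.00467$ for $n=2$, and below $10^{-6}$ for all $n\ge3$ together. So the terms $n\ge2$ contribute more than $-0.0047$.

The terms $n=0,1$ add up to
\[
\kappa(s)=1-\phi_0s+(1-3\phi_0s)r(s)+\tfrac32sr'(s),
\]
whose values, to within $10^{-5}$, are
\begin{center}
\begin{tabular}{c|ccccc}
$s$&$1.4$&$1.5$&$1.6$&$1.7$&$1.8$\\\hline
$\kappa(s)$&$0.01003$&$0.01002$&$0.01068$&$0.01082$&$0.00953$
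\end{tabular}
\end{center}
Compute $\kappa''$ from \eqref{rder}. The terms containing $\ell$ have a negative sum for $s\ge1.4$, so in this range
\[
\kappa''(s)\le|r'(s)|\big(6\phi_0+\tfrac{11}2s-3\phi_0s^2-\tfrac32s^3\big)\le0.178\cdot3.64<0.65 .
\]
Linear interpolation gives $\kappa\ge0.00952-0.65\cdot0.1^2/8>0.0087$ on $[1.4,1.8]$. Hence $M'(\hf)>0.84\cdot0.004$, and \eqref{goal} is proved.

\emph{The error rates.} Let $a(s)=\sum_{n\ge2}\alpha_n(0)$. By \eqref{ee},
\[
e(0)\le\overline e(s):=\frac{2Q(s/2)+2a(s)}{1+2r(s/2)+2a(s)},\qquad e(\hf)\ge\underline e(s):=\big(\tfrac14+Q(s)\big)\Phi(s).
\]
The second bound drops the terms $n\ge2$, which is allowed because $F(n)>\hf>\underline e$. Both bounds decrease for $s\ge1.4$. Indeed, $\underline e$ increases with $Q(s)<\frac38$. The bound $\overline e$ increases with $a$, and also with $Q(s/2)$ because $\overline e<\hf<\Phi(s/2)^2$. It thus suffices to compare endpoints:
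\begin{center}\small
\begin{tabular}{c|ccccc}
$[s_1,s_2]$&$[1.41,1.45]$&$[1.45,1.5]$&$[1.5,1.58]$&$[1.58,1.7]$&$[1.7,1.8]$\\\hline
$\overline e(s_1)<$&$0.2993$&$0.2947$&$0.2891$&$0.2800$&$0.2662$\\
$\underline e(s_2)>$&$0.2997$&$0.2956$&$0.2895$&$0.2814$&$0.2756$
\end{tabular}
\end{center}
Therefore $e(\hf)>e(0)$ throughout the range. \qed

\subsection{Low SNR}

We use two facts from the tables of Fettis, Caslin and Cramer \cite{FCC}. The first zero of $\erf$ in the open first quadrant is
\[
\zeta_0=x_0+iy_0=1.4506\ldots+i\,1.8809\ldots,
\]
and the only solutions of $\erf\zeta=\pm1$ with $|\zeta|\le3$ are the four points $\pm1.3548\ldots\pm i\,1.9914\ldots$.

Write $\zeta=x+iy$, and consider the crosses
\[
\Omega=\{|x|<1.3\}\cup\{|y|<1.9\},\qquad \Omega^+=\{|x|<1.35\}\cup\{|y|<1.95\}.
\]
Let $\zeta\in\Omega^+$ with $x,y\ge0$ and $|\zeta|>3$. By \eqref{erfc}, $0<|\erfc\zeta|<1$ in the horizontal arm and $|\erfc\zeta|>2$ in the vertical arm. By symmetry, $\erf\ne\pm1$ on all of $\Omega^+$. On this simply connected set we can define
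\[
H=\log\frac{1+\erf}{1-\erf},\quad H(0)=0,\qquad G(\zeta)=\int_0^\zeta H,\qquad S(\zeta)=G(\zeta)-2\pi i\zeta .
\]
Define real constants $\beta,\omega,\psi_0$ by
\[
S(\zeta_0)=\beta-i\omega,\qquad \psi_0=\arg\zeta_0+x_0y_0-\pi .
\]

\begin{theorem}\label{T3}
We have $\omega>0$. There are an integer $n_0$ and an increasing sequence
\[
\sigma_n=\frac{n\pi-\psi_0}{\sqrt2\,\omega}+o(1)
\]
such that, with $\sigma_n^\pm=\sigma_n\pm e^{-16\sigma_n}$, the following holds for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] For $\sigma\in[\sigma_n^+,\sigma_{n+1}^-]$ there is true lock if $n$ is even, and false lock if $n$ is odd.
\item[(b)] If $n$ is odd, $\MSE(1^-,\sigma)-\MSE(1,\sigma)$ is negative at $\sigma_n^+$ and positive at $\sigma_{n+1}^-$.
\item[(c)] $\MSE(1^-,\sigma_n^+)<\MSE(1^-,\sigma_n^-)$.
\end{enumerate}
In particular, for every $n_1\ge n_0$ and all $q<1$ close enough to one, $\MSE(q,\sigma_n^+)<\MSE(q,\sigma_n^-)$ for $n_0\le n\le n_1$.
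\end{theorem}

Numerically $\beta\approx8.5$, $\omega\approx3.85$ and $\psi_0\approx0.50$, so that $\sigma_n\approx0.58\,n-0.09$. These values are not used in the proof.

\subsubsection{The saddle point and the difference equation}
The function $H$ is odd and real on $\R$, and
\begin{equation}\label{imag}
H(iy)=2i\arctan\Big(\frac2{\sqrt\pi}\int_0^ye^{t^2}\dd t\Big).
\end{equation}
By \eqref{erfc} and \eqref{imag}, uniformly in the arms of $\Omega^+$, we have $H\to i\pi$ as $y\to+\infty$ and $H=\zeta^2+\log\zeta+O(1)$ as $x\to+\infty$. Hence $\re G\sim|x|^3/3$ in the horizontal arms. By Cauchy's estimates, $H''$ and $H'''$ are bounded on $\Omega$, and $H'$ is bounded on the band $|x|<1.3$. Note also that $S(-\bar\zeta)=\overline{S(\zeta)}$.

Put $x_1=1.26$. For $y_*>y_0$, let $\Gamma\subset\Omega$ be the path, oriented from left to right and symmetric about the imaginary axis, whose right half is the polygonal line
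\[
iy_*\ \to\ x_1+iy_*\ \to\ x_1+iy_0\ \to\ +\infty+iy_0 .
\]

\begin{lemma}\label{LS}
We have $S'(\zeta_0)=0$, $\arg S''(\zeta_0)=2\pi-2x_0y_0\in(0,\frac\pi2)$, $\omega>0$ and $\beta<11$. If $y_*$ is large, then $\re S>\beta$ on $\Gamma\setminus\{\zeta_0,-\bar\zeta_0\}$.
\end{lemma}
\begin{proof}
Consider first the ray $x=x_1$, $y\ge y_0$, where $|\eta|<0.18$ in \eqref{erfc}. For $y\ge2$ we get $|\erfc\zeta|>2.1$. For $y\le2$ we get
\[
-\arg\erfc\zeta=2x_1y+\arg\zeta-\arg(1+\eta)\in(5.5,6.25).
\]
Thus $\erfc\zeta\notin(0,2)$, that is, $e^H\notin(0,\infty)$ on the ray. Since $H\to i\pi$, it follows that $0<\im H<2\pi$ there. So $\partial_y\re S=2\pi-\im H>0$ on the ray.

Next let $E(x)=\erf(x+iy_0)$. On this line, $\re H$ has the sign of $\re E$, and $\sin(\im H)$ has the sign of $\im E$. We have
\[
E'(x)=\tfrac2{\sqrt\pi}e^{y_0^2-x^2}e^{-2ixy_0},\qquad \tfrac{3\pi}2<2x_1y_0<2x_0y_0<2\pi<2y_0^2<\tfrac{5\pi}2 .
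\]
Hence $\re E$ increases on $[x_1,y_0]$, and it vanishes at $x_0$. For $x\ge y_0$ it is positive, since $|\erfc|<1$ by \eqref{erfc}. As $\partial_x\re S=\re H$, the point $\zeta_0$ is the strict minimum of $\re S$ on the last two pieces of $\Gamma$. On the top piece, $\re S\to\infty$ uniformly as $y_*\to\infty$, because $\partial_y\re S\to\pi$. This proves the claim about $\Gamma$.

The function $\im E$ is positive at $0$, decreases on $[0,\pi/2y_0]$, and then increases to $\im E(x_0)=0$. It therefore changes sign exactly once on $[0,x_0)$, at a point smaller than $\pi/2y_0<x_1$. Before that point, $\im H\in(0,\pi)$ by \eqref{imag}. After it, $\im H\in(\pi,2\pi)$, as the value at $x_1$ shows. Since $e^{H(\zeta_0)}=1$, we conclude that $H(\zeta_0)=2\pi i$. Thus $S'(\zeta_0)=0$ and $S''(\zeta_0)=\frac4{\sqrt\pi}e^{-\zeta_0^2}$. Since $S(iy_0)$ is real,
\[
\omega=\int_0^{x_0}\big(2\pi-\im H(x+iy_0)\big)\dd x>0 .
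\]

Finally, \eqref{imag} gives $G(iy_0)\le-2\int_0^{y_0}\arctan y\dd y<-2.5$. On $[0,x_1]+iy_0$, \eqref{erfc} gives $|\erfc|>0.9$, so $\re H\le\log(1+2/0.9)<1.2$. On $[x_1,x_0]+iy_0$ we have $\re H\le0$. Hence $\beta<2\pi y_0-2.5+1.2\,x_1<11$.
\end{proof}

Set $\lambda=\sqrt2\,\sigma$, so that $\rho(z)=e^{-H(z/\lambda)}$. The product $W(\lambda\zeta)$ has zeros in the vertical arms of $\Omega$. We replace it by a solution of \eqref{db} that has none.

\begin{lemma}\label{LN}
For $\lambda\ge1$ there is an even holomorphic function $v_\lambda$ on $\Omega$, real on $\R$, such that
\begin{equation}\label{diff}
v_\lambda\big(\zeta+\tfrac1{2\lambda}\big)-v_\lambda\big(\zeta-\tfrac1{2\lambda}\big)=H(\zeta).
\end{equation}
Moreover, $h_\lambda=v_\lambda-\lambda G$ satisfies $|h_\lambda|\le C(1+|x|)/\lambda$ and $|\partial_\lambda h_\lambda|\le C(1+|x|)^2/\lambda^2$, with $C$ independent of $\lambda$.
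\end{lemma}
\begin{proof}
On the band $|x|<1.3$ we take N\"orlund's solution \cite{Nor},
\[
v_\lambda(\zeta)=\lambda\int_\R G(\zeta+it/\lambda)\frac{\pi\dd t}{2\cosh^2\pi t}.
\]
To check \eqref{diff}, apply the residue theorem to $z\mapsto\pi\lambda G(\zeta+z/\lambda)/(2i\sin^2\pi z)$ between the lines $\re z=\pm\hf$. Taylor's formula gives
\[
h_\lambda(\zeta)=-\frac1\lambda\int_\R\int_0^1(1-\tau)H'(\zeta+i\tau t/\lambda)\dd\tau\,\frac{\pi t^2\dd t}{2\cosh^2\pi t}.
\]
On the band, $h_\lambda$ and $\partial_\zeta h_\lambda$ are therefore $O(\lambda^{-1})$, and $\partial_\lambda h_\lambda=O(\lambda^{-2})$.

Continue $v_\lambda$ to the horizontal arms by \eqref{diff}. This preserves the symmetries, and
\[
h_\lambda\big(\zeta+\tfrac1{2\lambda}\big)-h_\lambda\big(\zeta-\tfrac1{2\lambda}\big)=-\frac1{2\lambda^2}\int_{-1/2}^{1/2}(\hf-|\tau|)^2H''(\zeta+\tau/\lambda)\dd\tau .
\]
A point $\zeta$ is reached from the band in at most $\lambda|x|$ such steps, which gives the first bound. Now differentiate in $\lambda$, keeping $\zeta$ and the number of steps fixed. The intermediate points move at speed at most $|x|/\lambda$. Each step then contributes $O((1+|x|)\lambda^{-3})$, and the starting value contributes $O((1+|x|)\lambda^{-2})$. This gives the second bound.
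\end{proof}

\subsubsection{Proof of Theorem \ref{T3}}

All asymptotics are for $\lambda\to\infty$. By \eqref{diff}, the function $e^{-v_\lambda(z/\lambda)}$ solves \eqref{db}. Let $\chi(\zeta)$ be one of the three functions
\[
1,\qquad\zeta,\qquad \chi_\lambda(\zeta)=\int_{-1/2}^{1/2}e^{-(\zeta+\tau/\lambda)^2}\dd\tau .
\]
Poisson summation gives
\[
\begin{gathered}
\Sigma_\theta[\chi]:=\frac1\lambda\sum_{n\in\Z}\big(\chi e^{-v_\lambda}\big)\Big(\frac{\theta+n}\lambda\Big)=\sum_{k\in\Z}I_k[\chi]e^{-2\pi ik\theta},\\
I_k[\chi]:=\int_\R\chi(\zeta)e^{-v_\lambda(\zeta)+2\pi ik\lambda\zeta}\dd\zeta .
\end{gathered}
\]
For $k\ge1$ we move the integral to $\Gamma$, where the integrand is $\chi\,e^{-\lambda S-h_\lambda}e^{2\pi i(k-1)\lambda\zeta}$. Put
\[
\Lambda=\Big(\frac{2\pi}{\lambda S''(\zeta_0)}\Big)^{1/2}e^{-\lambda S(\zeta_0)},\qquad \psi=\omega\lambda+\psi_0,
\]
with the principal square root. Then $\psi$ is an argument of $\zeta_0\Lambda$. The path $\Gamma$ is horizontal at the two saddle points, $\re S''(\zeta_0)>0$, and $y\ge y_0$ on $\Gamma$. By Lemmas \ref{LS} and \ref{LN}, Laplace's method gives
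\begin{equation}\label{lap}
\begin{gathered}
I_1[\chi]=\chi(\zeta_0)\Lambda+\chi(-\bar\zeta_0)\bar\Lambda+o(|\Lambda|),\\ |I_k[\chi]|\le C|\Lambda|e^{-2\pi(k-1)y_0\lambda}\quad(k\ge1).
\end{gathered}
\end{equation}

\emph{Part (a).} For $\chi=\zeta$ write $I_k=iB_k$, where $B_k$ is real. Up to a smooth positive factor, $m(\theta)$ equals $\sum_{k\ge1}B_k\sin2\pi k\theta$. By \eqref{lap},
\[
B_1=2|\zeta_0\Lambda|\big(\sin\psi+o(1)\big),\qquad \sum_{k\ge2}k|B_k|\le C|\Lambda|e^{-2\pi y_0\lambda}.
\]
Differentiation in $\lambda$ multiplies the integrand of $I_1$ by $-S-\partial_\lambda h_\lambda$. The same method therefore gives
\[
\partial_\lambda B_1=2|\zeta_0\Lambda|\big(\omega\cos\psi-\beta\sin\psi+o(1)\big).
\]
It follows that the large zeros of $B_1$ are simple and form a sequence $\lambda_n=(n\pi-\psi_0)/\omega+o(1)$. Moreover,
\[
(-1)^nB_1\ge c_2|\Lambda|\min\{\lambda-\lambda_n,\lambda_{n+1}-\lambda\}\qquad\text{on }[\lambda_n,\lambda_{n+1}].
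\]
Let $\sigma_n=\lambda_n/\sqrt2$. Since $2\sqrt2\,\pi y_0>16$, we have $(-1)^nB_1>\sum_{k\ge2}k|B_k|$ for $\sigma\in[\sigma_n^+,\sigma_{n+1}^-]$ and $n$ large. Theorem \ref{T1}(b) gives (a).

\emph{Part (b).} Since $1-2g(z)=F(z+\hf)-F(z-\hf)=\chi_\lambda(z/\lambda)/(\lambda\sqrt\pi)$, we have
\[
\lambda\sqrt\pi\,\big(1-2e(\theta)\big)=\Sigma_\theta[\chi_\lambda]/\Sigma_\theta[1].
\]
On the real line $G(x)\ge c_3x^2$, and $G(x)\sim2x^2/\sqrt\pi$ as $x\to0$. We view $\Sigma_\theta[1]$ and $\Sigma_\theta[\chi_\lambda]$ as Riemann sums in the variable $\sqrt\lambda\,x$. By dominated convergence, both are asymptotic to $c_4\lambda^{-1/2}$, with $c_4$ independent of $\theta$. In the same way, $\int|z|^3\,\pi_\theta(\mathrm dz)=O(\lambda^{3/2})$.

For the two even choices of $\chi$, \eqref{lap} gives
\[
\Sigma_0[\chi]-\Sigma_{1/2}[\chi]=8\re\big(\chi(\zeta_0)\Lambda\big)+o(|\Lambda|).
\]
Insert this into the identity
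\[
\frac{\Sigma_0[\chi_\lambda]}{\Sigma_0[1]}-\frac{\Sigma_{1/2}[\chi_\lambda]}{\Sigma_{1/2}[1]}
=\frac{\Sigma_0[\chi_\lambda]-\Sigma_{1/2}[\chi_\lambda]}{\Sigma_0[1]}-\frac{\Sigma_{1/2}[\chi_\lambda]}{\Sigma_{1/2}[1]}\cdot\frac{\Sigma_0[1]-\Sigma_{1/2}[1]}{\Sigma_0[1]}.
\]
Since $\chi_\lambda(\zeta_0)\to e^{-\zeta_0^2}$, we obtain
\begin{equation}\label{gap}
e(\hf)-e(0)=c_5\lambda^{-1}e^{-\beta\lambda}\big(\cos(\psi+\psi_1)+o(1)\big),\qquad \psi_1=\arg\frac{e^{-\zeta_0^2}-1}{\zeta_0}.
\end{equation}
Both $\zeta_0$ and $e^{-\zeta_0^2}-1=1.84\ldots+i\,3.08\ldots$ lie in the open first quadrant, so $\cos\psi_1>0$. At $\sigma_n^\pm$ we have $\psi=n\pi+o(1)$. Hence, for $n$ large,
\begin{equation}\label{sign}
(-1)^n\big(e(\hf)-e(0)\big)\ge c_6\lambda_n^{-1}e^{-\beta\lambda_n}\qquad\text{at }\sigma=\sigma_n^\pm .
\end{equation}
Together with (a), this proves (b).

\emph{Part (c).} By (a), the selected value of $\theta$ at $\sigma_n^-$ is $0$ for odd $n$ and $\hf$ for even $n$. At $\sigma_n^+$ it is the other one. In both cases, \eqref{sign} shows that the switch lowers $e$ by at least $c_6\lambda_n^{-1}e^{-\beta\lambda_n}$.

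It remains to bound the variation of $e(\theta)$ with $\sigma$, for fixed $\theta\in\{0,\hf\}$. For $s\le1$ we have $|\partial_sg(z)|\le C(1+|z|)$. We also have $|\partial_s\log\alpha_j(\theta)|\le Cj^3$, because $|r'(v)|/r(v)\le C(1+v)$ for $v\ge0$. Thus
\[
|\partial_\sigma e(\theta)|\le C\int(1+|z|)^3\,\pi_\theta(\mathrm dz)=O(\lambda^{3/2}),
\]
and $e(\theta)$ varies by $O(\lambda_n^{3/2}e^{-16\sigma_n})$ on $[\sigma_n^-,\sigma_n^+]$. This is negligible compared with the drop, since $\sqrt2\,\beta<16$ by Lemma \ref{LS}. This proves (c). The last assertion follows because it involves finitely many strict inequalities between limits as $q\uparrow1$. \qed

\section{Conclusion}\label{s_con}

For the One State Algorithm, an arbitrarily small leak can change the long-time behavior of an integrator. The leak selects the lattice on which the state error lives. It selects the half-integers for $2\le\SNR\le3$ and in infinitely many ranges of low SNR. As a result, the MSE can be discontinuous at $q=1$, and it is not monotone in the noise for $q$ near one. The drops that prove the latter fact have the size given by \eqref{gap}, and are very small.

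We have not identified the selected lattice for $3<\SNR<9$, for SNR values between the range of Theorem \ref{T3} and $2$, or inside the intervals $(\sigma_n^-,\sigma_n^+)$. The integer $n_0$ is not explicit. Taken at $n=1,2$, the formula for $\sigma_n$ suggests that the first range of false lock runs from about $-0.5$ dB to about $6$ dB. This agrees with Theorem \ref{T2}, but is not proved here.

\end{document}
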